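# THE WORST-CASE CONVERGENCE RADIUS OF THE GAUSS-NEWTON METHOD ON CONSTRAINED LEAST SQUARES PROBLEMS OF CONSTANT RANK

Claude

*Autonomous unpublished manuscript*

ABSTRACT. The truncated Gauss-Newton method of Eriksson and Gulliksson computes minimum norm solutions of constrained nonlinear least squares problems whose Jacobians have constant rank. It converges locally if the largest of three Rayleigh quotients, $\mathcal K$, is less than one. We determine how close to the solution it has to be started.

Under uniform bounds on the residuals, their first three derivatives and the pseudoinverses of the Jacobians, the worst-case convergence radius has the exact order $(1-\mathcal K)^{9/2}$. For $L\ge2$ nested minimization problems the exponent is $2L-3/2$. We also find the exact order as a function of the separate quotients. Sharpness is shown by smooth problems of fixed dimension.

Finally, we show that step lengths in $[0,1]$ can raise the worst-case radius to the order $(1-\mathcal K)^L$, and that no choice of such step lengths gives more.

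*Key words and phrases.* Nonlinear least squares, nonlinear constraints, rank deficiency, Gauss-Newton method, convergence radius.

## 1. INTRODUCTION

A constrained least squares problem with rank-deficient Jacobians usually has no isolated solution. Eriksson and Gulliksson [7] replace it by three nested problems. The constraint residual is minimized first, then the objective residual, and last the distance to a center $x_c$. Linearizing all three gives their truncated Gauss-Newton method. For constant ranks, they identify the spectral radius of the linearized iteration as

$$\mathcal K=\max\{\mathcal K_{f_1},\mathcal K_{f_2},\mathcal K_x\},$$

with one Rayleigh quotient for each level. Thus $\mathcal K<1$ gives convergence from some neighbourhood of the solution.

In this paper we ask how large a neighbourhood such a theorem can provide. We fix bounds on the residuals, on their first three derivatives and on the pseudoinverses of the Jacobians. The solution is then the only critical point within a distance of order $1-\mathcal K$. Nevertheless, the worst-case convergence radius is of order

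$$(1-\mathcal K)^{9/2}\ \text{ with full steps},\qquad (1-\mathcal K)^{3}\ \text{ with the best step lengths in }[0,1].$$

Both statements are special cases of formulas valid for any number $L\ge2$ of levels and any quotients below one. The levels act independently on the asymptotic rate, but their effects on the radius multiply.

For a single problem of full column rank, Ferreira, Gonçalves and Oliveira [8] give explicit radii. Under a Lipschitz condition their radius is proportional to the margin in the small residual condition. The constant rank theorems in [6] and [14] concern the iteration $x-J^+f$, which has no minimum norm level. Iterations with such a level are studied by Campbell, Kunkel and Bobinyec [3] and by Pes and Rodriguez [11], who report failures and introduce relaxation parameters. The analysis in [11] points to the second order effect of the null space step on the residual. We know of no earlier sharp radius for two or more levels. For general background see [5].

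Our examples use the interplay of transient linear growth and quadratic feedback that is known from transition to turbulence [1], [13]. For a Jordan block of size $L$ with eigenvalue $1-\varepsilon$ and a generic quadratic term, Tracy and Tang [12] find the threshold $\varepsilon^{2L-1}$ by asymptotic balance and computation. The Gauss-Newton exponent is different because the feedback to earlier levels is quadratic in the *step*, not in the error.

Informally, the mechanism is as follows. An initial error $\delta$ of alternating sign grows to $a=\delta\varepsilon^{1-L}$. Its square drives a slowly varying error $b=a^2\varepsilon^{-L}$, whose steps are only of size $\varepsilon b$. The product of the two steps returns an alternating error $a\cdot\varepsilon b\cdot\varepsilon^{-L}$. This exceeds $a$ when $\delta>\varepsilon^{2L-3/2}$.

A similar coupling between an alternating and a slow variable, with a stabilizing sign, occurs for gradient descent in [4]. Resolvent estimates were used to bound transition thresholds in [9]. Our estimate of differences is an elementary case of discrete maximal regularity [2].

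**1.1. Outline of the paper.** Section 2 defines the problem class and the two radii. Convergence with full steps is proved in Section 3 (Theorem 3.1). In Section 4 we generate problems with prescribed iterations and show that this theorem is sharp (Theorems 4.1 and 4.2). Section 5 gives matching bounds for the damped method, and Section 6 lists some remaining questions.

## 2. FORMULATING THE PROBLEMS

**2.1. Nested least squares problems.** We write $|\cdot|$ for the Euclidean norm and the induced operator norms. Let $L\ge2$, let $f_1,\dots,f_{L-1}$ be vector functions of $x\in\mathbb R^n$, and put $f_L(x)=x-x_c$. The problem is to minimize $|f_1|$, then $|f_2|$ among the minimizers, and so on. The case $L=3$ is problem (12)–(14) in [7], and $L=2$ is the unconstrained minimum norm problem.

Let $J_i=\partial f_i/\partial x$. The search direction $p(x)$ is the unique vector obtained by minimizing $|f_1+J_1p|,\dots,|f_L+J_Lp|$ in the same order. The method is

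$$x_{k+1}=x_k+\theta_k\,p(x_k),\tag{1}$$

where $\theta_k=1$ unless something else is said. A point $\hat x$ is *critical* if $p(\hat x)=0$. A hat denotes evaluation at $\hat x$.

The subscript $[i]$ collects the levels $1,\dots,i$, so that $J_{[i]}=[J_1;\dots;J_i]$. Put

$$\mathcal N_0=\mathbb R^n,\qquad \mathcal N_i=\mathcal N(\hat J_{[i]}),\qquad E_i=\mathcal N_{i-1}\cap\mathcal N_i^\perp .$$

Then $\mathbb R^n$ is the orthogonal sum of $E_1,\dots,E_L$. At a critical point there are multipliers $\lambda_i$ with $\hat J_i^T\hat f_i+\hat J_{[i-1]}^T\lambda_i=0$. With $y\odot g''=\sum_jy_jg_j''$, define

$$\mathcal K_i=\max_{0\ne v\in E_i}\frac{|v^T(\hat f_i\odot\hat f_i''+\lambda_i\odot\hat f_{[i-1]}'')v|}{|\hat J_iv|^2},\tag{2}$$

and $\mathcal K_i=0$ if $E_i=\{0\}$. For $L=3$ these are the quotients (38)–(40) in [7]. The proof of Lemma 3.1 shows that, for constant ranks, they do not depend on the choice of multipliers.

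**2.2. The problem class and the two radii.** Let $M\ge1$, and let $\varepsilon_1,\dots,\varepsilon_L\in(0,1]$ be given numbers, called the *gaps*. We use the following assumptions.

- **(A1)** In the open unit ball about $\hat x$, each $f_i$ is of class $C^3$, and $f_i$ and its first three derivatives are bounded by $M$.
- **(A2)** Each $J_{[i]}$ has constant rank in this ball, and $|\hat J_{[i]}^+|\le M$.
- **(A3)** The point $\hat x$ is critical, and $\mathcal K_i\le1-\varepsilon_i$ for all $i$.

Let $\varepsilon=\varepsilon_m$ be a smallest gap, and put

$$\alpha=\prod_{i<m}\varepsilon_i,\qquad\beta=\prod_{i>m}\varepsilon_i,\qquad\Pi_i=\prod_{j\le i}\varepsilon_j,\qquad T_i=\frac{\min_{j\le i}\varepsilon_j}{\Pi_i}.$$

Write $T=T_L$. Then $1=T_1\le\dots\le T_L=1/(\alpha\beta)$ and $\Pi_L=\varepsilon/T$. We will show that the worst-case radius for full steps has the order

$$R=\min\{\varepsilon\alpha^{3/2}\beta,\ \varepsilon^{1/2}\alpha^2\beta^2\}=\min\Big\{\frac{\varepsilon\alpha^{1/2}}T,\ \frac{\varepsilon^{1/2}}{T^2}\Big\},\tag{3}$$

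and that the best radius with step lengths in $[0,1]$ has the order

$$R_d=\min_i\ \varepsilon_i/T_i.\tag{4}$$

If the smallest gap occurs twice, then $\alpha\beta\le\varepsilon$ and the second term gives the minimum in (3). Hence $R$ does not depend on the choice of $m$. For equal gaps, $R=\varepsilon^{2L-3/2}$ and $R_d=\varepsilon^L$.

TABLE 1. The two radii for $L=3$. The last two rows show that the order of the levels matters.

| $(\varepsilon_1,\varepsilon_2,\varepsilon_3)$ | $R$ | $R_d$ |
|---|---|---|
| $(1,\varepsilon,1)$ | $\varepsilon$ | $\varepsilon$ |
| $(1,\varepsilon,\varepsilon)$ | $\varepsilon^{5/2}$ | $\varepsilon^2$ |
| $(\varepsilon,\varepsilon,\varepsilon)$ | $\varepsilon^{9/2}$ | $\varepsilon^3$ |
| $(\varepsilon,\varepsilon^{1/4},1)$ | $\varepsilon^{5/4}$ | $\varepsilon$ |
| $(\varepsilon^{1/4},\varepsilon,1)$ | $\varepsilon^{11/8}$ | $\varepsilon^{5/4}$ |

**Lemma 2.1.** *For every $i$ we have $T_iR\le\varepsilon_i$ and $(TR)^2\le\varepsilon_i\Pi_i$.*

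*Proof.* First, $T_iR\le TR\le\varepsilon$. For $i\le m$ we have $(TR)^2\le\varepsilon^2\alpha=\varepsilon\Pi_m\le\varepsilon_i\Pi_i$. For $i>m$ we have $1/T\le\varepsilon_i$, and so $(TR)^2\le\varepsilon/T^2=\Pi_L/T\le\varepsilon_i\Pi_i$. $\square$

## 3. A LOCAL CONVERGENCE ANALYSIS

In this section (A1)–(A3) hold. The letters $c$ and $C$ denote positive constants that depend only on $L$ and $M$.

**3.1. A triangular form.** For $y\in\mathbb R^n$, let $y_i$ be its component in $E_i$. On $E_i$ we also use the norm $|v|_i=|\hat J_iv|$, which lies between $|v|/M$ and $M|v|$. The next lemma is a quantitative version of the decomposition in [7, Lemma 5.1].

**Lemma 3.1.** *There is a change of variables $y=\phi(x)$ from a neighbourhood of $\hat x$ onto a ball $|y|<c$, with $\phi(\hat x)=0$ and $\phi'(\hat x)=I$, such that the first three derivatives of $\phi$ and $\phi^{-1}$ are bounded by $C$. The direction $q(y)=\phi'(x)p(x)$ has two derivatives bounded by $C$, and*

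$$y_i+q_i(y)=G_iy_i+r_i(y).$$

*Here $G_i$ is self-adjoint with norm $\mathcal K_i$ with respect to $|\cdot|_i$. The remainder satisfies $r_i(0)=0$ and*

$$|r_i(y)-r_i(\tilde y)|\le C|y_{[i-1]}-\tilde y_{[i-1]}|+C\max\{|y_{[i]}|,|\tilde y_{[i]}|\}\,|y_i-\tilde y_i|.\tag{5}$$

*Proof.* Let $\mathcal P_{E_i}$ be the orthogonal projection onto $E_i$, and set

$$\phi_i(x)=\mathcal P_{E_i}\hat J_{[i]}^+\big(f_{[i]}(x)-\hat f_{[i]}\big).$$

Then $\phi'(\hat x)=I$, and the inverse function theorem gives the statements on $\phi$.

Since $\phi_{[i]}$ is an affine function of $f_{[i]}$, we have $\mathcal N(J_{[i]}(x))\subset\mathcal N(\phi_{[i]}'(x))$. Both spaces have dimension $\dim\mathcal N_i$, so they coincide. Hence $h_i=f_i\circ\phi^{-1}$ depends only on $y_{[i]}$.

The matrix $U_i=\partial h_i/\partial y_i$ equals $\hat J_i|_{E_i}$ at $y=0$. After shrinking the ball, it is injective with $|U_i^+|\le C$. The linearized problems therefore determine the components of $q$ one at a time:

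$$q_i=-U_i^+\Big(h_i+\sum_{j<i}\frac{\partial h_i}{\partial y_j}q_j\Big).$$

Thus $q_i$ depends only on $y_{[i]}$ and has two bounded derivatives. If $y_{[i-1]}=0$, the sum vanishes. Since $U_i^Th_i=0$ at the origin, differentiation gives

$$G_i:=I+\frac{\partial q_i}{\partial y_i}(0)=-(U_i^TU_i)^{-1}W_i,\qquad W_i=h_i\odot\frac{\partial^2h_i}{\partial y_i^2},$$

with everything evaluated at $0$.

The function $\hat f_i^Tf_i(x)+\lambda_i^Tf_{[i-1]}(x)$ has zero gradient at $\hat x$, so its Hessian there is the same in $x$ and in $y$. Its second term does not depend on $y_i$. Hence $W_i$ is the quadratic form in the numerator of (2), which proves the statement on $G_i$.

Finally, $\partial r_i/\partial y_i$ is a Lipschitz function of $y_{[i]}$ that vanishes at $0$. This gives (5). $\square$

We note two consequences. First, $\mathcal K_i$ is the spectral radius of the map that $I+p'(\hat x)$ induces on $\mathcal N_{i-1}/\mathcal N_i$. Secondly, $q(y)=0$ and $y_{[i-1]}=0$ imply $\varepsilon_i|y_i|\le C|y_i|^2$. By induction on $i$, there is no other critical point within distance $c\varepsilon$ of $\hat x$.

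**3.2. Estimates along the iteration.** Let $y(k)=\phi(x_k)$ and $\delta=|y(0)|$. Put $F(0)=y(0)$ and

$$F(k)=\phi(x_k)-\phi(x_{k-1})-\phi'(x_{k-1})(x_k-x_{k-1}),\qquad k\ge1.$$

Both sequences are taken to be zero for $k<0$. Then

$$y_i(k)=G_iy_i(k-1)+r_i(y(k-1))+F_i(k).\tag{6}$$

Only $F$ carries information from later levels to earlier ones.

We use the differences $Dv(k)=v(k)-v(k-1)$ and $D_2v(k)=v(k)-v(k-2)$. Fix $N\ge0$, let $\|\cdot\|_r$ be the $\ell^r$ norm over $k\le N$, and assume that

$$|y_{[i]}(k)|\le\eta\,\varepsilon_i\qquad(1\le i\le L)\tag{7}$$

for all $k<N$. If $\eta=\eta(L,M)$ is small enough, then $y(N)$ is defined. Moreover, by (5) and (6), each of the pairs $(v,e)=(y,F)$, $(Dy,DF)$, $(D_2y,D_2F)$ satisfies

$$|v_i(k)|_i\le(1-\varepsilon_i/2)|v_i(k-1)|_i+C|v_{[i-1]}(k-1)|+C|e(k)|,\qquad k\le N.\tag{8}$$

We fix such an $\eta$.

Let $\gamma_i(k)=(1-\varepsilon_i/2)^k$ for $k\ge0$, and let $\Gamma_i=\gamma_1*\dots*\gamma_i$ be the convolution. Since $\|\gamma_i\|_1\le2/\varepsilon_i$ and $\|\gamma_i\|_\infty=1$,

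$$\|\Gamma_i\|_1\le C/\Pi_i,\qquad\|\Gamma_i\|_\infty\le CT_i,\qquad\|\Gamma_L\|_2\le CT\varepsilon^{-1/2}.\tag{9}$$

The last bound follows from the first two.

**Lemma 3.2.** *Assume (7) for $k<N$. Then each of the three pairs satisfies*

$$|v_{[i]}(k)|\le C(\Gamma_i*|e|)(k),\qquad k\le N,\tag{10}$$

*and in addition*

$$\|D_2y\|_2\le CT\|F\|_2.\tag{11}$$

*Proof.* Estimate (10) follows from (8) by induction on $i$, because $\gamma_i\le\Gamma_i$, $\Gamma_{i-1}\le\Gamma_i$ and $\Gamma_i(k-1)\le2\Gamma_i(k)$.

For $|\zeta|=1$ and $0\le\lambda<1$ we have

$$|1-\zeta|\le|1-\lambda\zeta|+(1-\lambda)\le2|1-\lambda\zeta|.\tag{12}$$

Replacing $\zeta$ by $-\zeta$ for negative $\lambda$, we get $|1-\zeta^2|\le4|1-\lambda\zeta|$ for all $\lambda\in(-1,1)$.

Consider (6) at level $m$, with its last two terms set to zero for $k>N$. Diagonalize $G_m$ and apply Parseval's identity. Together with (5) and (7), this gives

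$$\|D_2y_m\|_2\le C\big(\|F\|_2+\|y_{[m-1]}\|_2+\varepsilon\|y_m\|_2\big).$$

By (9) and (10), the right-hand side is at most $C\|F\|_2/\alpha$. The same bound holds for $\|D_2y_{[m-1]}\|_2\le2\|y_{[m-1]}\|_2$. For $i>m$, (8) gives

$$\|D_2y_i\|_2\le C\varepsilon_i^{-1}\big(\|D_2y_{[i-1]}\|_2+\|F\|_2\big).$$

These levels contribute the factor $1/\beta$, and (11) follows. $\square$

Next we estimate $F$ in terms of

$$X_N=\max\{\|Dy\|_\infty,\ \varepsilon^{1/2}\|Dy\|_2,\ \|D_2y\|_2\},\qquad X_{-1}=0.$$

**Lemma 3.3.** *Assume (7) for $k<N$, and put $X=X_{N-1}$. There is a constant $C_1=C_1(L,M)$ such that*

$$\|y_{[i]}\|_\infty\le C_1\big(T_i\delta+X^2/\Pi_i\big),\tag{13}$$

$$X_N\le C_1T\big(\delta+\varepsilon^{-1/2}X^2+\varepsilon^{-1}X^3\big).\tag{14}$$

*Proof.* Write $p_k=x_{k+1}-x_k$. The map $x+p(x)$ is Lipschitz near $\hat x$ and fixes $\hat x$. Therefore, for $k\le N$,

$$|p_{k-1}|\le C|Dy(k-1)|\quad(k\ge1),\qquad|p_{k-1}+p_{k-2}|\le C|D_2y(k-1)|\quad(k\ge3).$$

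In particular,

$$|F(k)|\le C|Dy(k-1)|^2,\qquad k\ge1.\tag{15}$$

With (9) and (10) this proves (13). It also gives $\|F\|_2\le\delta+C\varepsilon^{-1/2}X^2$, so (11) yields the required bound on $\|D_2y\|_2$.

For $k\le2$ we have $|DF(k)|\le C\delta$. For $k\ge3$, Taylor's formula gives

$$DF(k)=\tfrac12\phi''(x_{k-1})[\,p_{k-1}+p_{k-2},\ p_{k-1}-p_{k-2}\,]+O(|p_{k-1}|^3+|p_{k-2}|^3).$$

Hence this part of $DF$ has $\ell^2$ norm at most $CY$, where $Y=X^2+\varepsilon^{-1/2}X^3$. Applying (9), (10) and Young's inequality to the two parts, we obtain

$$\|Dy\|_\infty\le CT\delta+CT\varepsilon^{-1/2}Y,\qquad\|Dy\|_2\le CT\varepsilon^{-1/2}\delta+CT\varepsilon^{-1}Y.$$

This proves (14). $\square$

**3.3. The convergence radius.** The two estimates in Lemma 3.3 correspond to the two terms in (3).

**Theorem 3.1.** *There is a constant $c=c(L,M)>0$ with the following property. If (A1)–(A3) hold and $|x_0-\hat x|\le cR$, then the full step iteration (1) is well defined and converges to $\hat x$.*

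*Proof.* It is enough to treat $\delta\le cR$ with $c$ small. We show by induction on $N$ that $X_N\le2C_1T\delta$ and that (7) holds for $k\le N$. For $N=-1$ there is nothing to prove.

Assume both statements for $N-1$. By (13) and Lemma 2.1,

$$\|y_{[i]}\|_\infty\le C_1(c+4C_1^2c^2)\,\varepsilon_i\le\eta\,\varepsilon_i .$$

Since $\delta\le c\,\varepsilon^{1/2}/T^2$, we also have $\varepsilon^{-1/2}X\le2C_1c$ and $\varepsilon^{-1/2}X^2\le4C_1^2c\,\delta$. For small $c$, the bracket in (14) is therefore at most $2\delta$. This completes the induction.

It follows that $Dy\in\ell^2$. Then $F\in\ell^1$ by (15), and $y\in\ell^1$ by (10). Thus $y(k)\to0$. $\square$

## 4. PROBLEMS THAT ATTAIN THE BOUND

In this section the constants $c$ and $C$ depend only on $L$.

**4.1. Generation of problems with prescribed iterations.** Let $z=(z_1,\dots,z_L)\in\mathbb R^{3L}$ with $z_j=(a_j,b_j,d_j)$. Let $\Lambda_j$ be the set of linear forms consisting of the $3j$ coordinates of $z_{[j]}$, together with the sum and one difference of each pair of these coordinates. We consider vector fields $q$ with $q(0)=0$ of the form

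$$q_j=-\nabla_{z_j}V_j,\qquad V_j(z)=\sum_{\ell\in\Lambda_j}V_{j\ell}(\ell(z)),\tag{16}$$

where the $V_{j\ell}$ are smooth functions of one variable. Let $B(z_L)\in\mathbb R^{3L}$ have first block $(a_Lb_L,\ a_L^2,\ a_L^2)$ and all other blocks zero.

**Lemma 4.1.** *Let $q$ be as in (16), and let $\mathcal C\supset[-3,3]^{3L}$ be a compact box. There are a $C^\infty$ problem on $\mathbb R^n$, with $n=n(L)$ and $x_c=0$, and global coordinates $x=x(z,\xi)$ with the following properties, where $\hat x=x(0,0)$.*

*(i) Every $J_{[j]}$ has constant rank on $\mathbb R^n$.*

*(ii) If $z=z(x)\in\mathcal C$, then*

$$z(x+\theta p(x))=z+\theta q(z)+\theta^2B(q_L(z)).\tag{17}$$

*Such a point is critical if and only if $q(z)=0$ and $\xi=0$. The points $x+p(x)$ with $z(x)\in\mathcal C$ form a bounded set.*

*(iii) $\mathcal K_j$ is the spectral radius of $I+\partial q_j/\partial z_j$ at $0$.*

*(iv) In the unit ball about $\hat x$, all components of $z$ lie in $[-3,3]$.*

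*(v) (A1) and (A2) hold, and $|x(z,0)-\hat x|\le M|z|$ on $\mathcal C$. Here $M$ depends only on $L$, on $\mathcal C$, and on bounds for the $V_{j\ell}$ and their derivatives on compact intervals.*

*Proof.* We first construct residuals $H_j(z_{[j]})$ and numbers $\mu_j>0$ such that

$$H_j'^TH_j'=\mu_jI,\qquad H_j'^TH_j=\mu_j\nabla V_j\qquad\text{on }\mathcal C.\tag{18}$$

The device is to add length by winding in two extra coordinates, as in Nash's construction [10].

Let $[-\tau_0,\tau_0]$ contain all values of the forms on $\mathcal C$. Put $v^2=3+4(\tau_0+1)^2$ and $\mu_j=(6j-1)v^2$. For $\ell\in\Lambda_j$ and $|\tau|\le\tau_0+1$, let

$$r(\tau)=\big(r_0^2+2\mu_jV_{j\ell}(\tau)-\tau^2-\tau^4\big)^{1/2},$$

with $r_0$ so large that $r\ge1$ and $|r'|\le1$. Define $\vartheta$ by $\vartheta(0)=0$ and $\vartheta'=(v^2-1-4\tau^2-r'^2)^{1/2}/r$. The radicand is at least $1$. The curve

$$e_\ell(\tau)=(\tau,\ \tau^2,\ r\cos\vartheta,\ r\sin\vartheta)$$

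satisfies $|e_\ell'|=v$ and $|e_\ell|^2=r_0^2+2\mu_jV_{j\ell}$. Extend it to $\mathbb R$ by smoothly cutting off its last two components outside $[-\tau_0,\tau_0]$.

Put $H_j=(e_\ell(\ell(z)))_{\ell\in\Lambda_j}$. Since $\sum_{\ell\in\Lambda_j}\ell(z)^2=(6j-1)|z_{[j]}|^2$, the identities (18) hold. The coordinates of $z_{[j]}$ are among the components of $H_j$.

After reordering, write $H_L(z)=(z,\Psi(z))$. The components of $\Psi$ include $a_L^2$ and $(a_L\pm b_L)^2$. Hence there is a matrix $Z$ with $Z\Psi(z)=B(z_L)$, whose nonzero rows lie in the first block and have norm at most one. Define

$$x=(u,t)=\big(z-Z\xi,\ \Psi(z)-\xi\big).$$

Since $L\ge2$, we have $u_L=z_L$. The map is therefore a diffeomorphism, with inverse

$$z=u+B(u_L)-Zt,\qquad\xi=\Psi(z)-t.\tag{19}$$

The problem is

$$f_1=(\xi,H_1(z_1)),\qquad f_j=H_j(z_{[j]})\quad(1<j<L),\qquad f_L=x.$$

For $j<L$, the null space of $J_{[j]}$ is everywhere the common null space of the differentials of $\xi$ and $z_{[j]}$. This gives (i). These differentials occur as rows of $J_{[j]}$, so $|\hat J_{[j]}^+|$ is bounded by the norm of the derivative of $x(z,\xi)$ at the origin. The rest of (v) follows from the formulas. Property (iv) follows from (19), since $\hat x=(0,\Psi(0))$ and $Z\Psi(0)=0$.

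To prove (ii), let $(\dot z,\dot\xi)$ represent a direction $p$ in the new coordinates. The first level forces $\dot\xi=-\xi$, and then

$$x+p=H_L(z)+H_L'(z)\dot z.$$

Thus every level $j$, including the last, minimizes

$$|H_j+H_j'\dot z_{[j]}|^2=|H_j|^2+2\mu_j\nabla V_j^T\dot z_{[j]}+\mu_j|\dot z_{[j]}|^2$$

over $\dot z_j$, with $\dot z_{[j-1]}$ already determined. Hence $p(x)$ is represented by $(q(z),-\xi)$. By (19), $z(x)$ is a quadratic polynomial with quadratic part $B(u_L)$, and (ii) follows. Finally, (iii) follows from the first remark after Lemma 3.1. $\square$

We now choose $q$. Put $K_j=1-\varepsilon_j$, and let $\rho\ge4$ be a constant that will depend only on $L$. Fix a smooth, odd, nondecreasing function $\omega$ with $\omega(\tau)=\tau$ for $|\tau|\le2\rho$ and $|\omega(\tau)|\le\min\{|\tau|,3\rho\}$. Set

$$\kappa(u,v)=\tfrac12\big(\omega(u+v)+\omega(u-v)\big).$$

Then $\kappa(0,v)=0$, $\kappa(u,v)\ge0$ for $u\ge0$, and $\kappa(u,v)=u$ for $|u|,|v|\le\rho$. With $a_0=b_0=d_0=0$, define $q(z)=g(z)-z$ by

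$$g_j(z)=\begin{pmatrix}-K_j\omega(a_j)-\kappa(a_{j-1},a_j)\\ K_j\omega(b_j)+\kappa(b_{j-1},b_j)\\ K_j\omega(d_j)+\omega(d_j)^2+\kappa(d_{j-1},d_j)\end{pmatrix}.\tag{20}$$

If $\Omega'=\omega$, then $\kappa(u,v)=\frac12\partial_v\big(\Omega(u+v)-\Omega(u-v)\big)$. Hence $q$ has the form (16).

All components of $g$ are bounded by $\rho_1=150\rho^2$. Let $\mathcal C$ be the box in which the components of $z_1$ are bounded by $\rho_1+4\rho_1^2$ and all others by $\rho_1$. The map (17) sends $\mathcal C$ into itself for $0\le\theta\le1$.

Lemma 4.1 now gives a problem with $\mathcal K_j=1-\varepsilon_j$ and with $M$ independent of the gaps. Its iterates obey (17) for all time if they start with $z\in\mathcal C$. The variables $a_j$ and $b_j$ will produce the growth, and the $d_j$ will prevent a return.

**4.2. Growth of the alternating error.** Take full steps, and start with $a_1=\delta\in(0,1]$ and all other variables zero. Put $A_j(k)=(-1)^ka_j(k)$. As long as all $|a_j|,|b_j|\le\rho$, equation (17) reads

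$$\begin{aligned}A_1(k+1)&=K_1A_1(k)+s(k)w(k),&\quad A_j(k+1)&=K_jA_j(k)+A_{j-1}(k),\\ b_1(k+1)&=K_1b_1(k)+s(k)^2,&\quad b_j(k+1)&=K_jb_j(k)+b_{j-1}(k),\end{aligned}\tag{21}$$

where $2\le j\le L$ and

$$s(k)=A_L(k+1)+A_L(k),\qquad w(k)=b_L(k+1)-b_L(k).$$

In this subsection we study (21) by itself, with no restriction on the size of the variables. Put $N=\lfloor1/(4\varepsilon)\rfloor$.

**Lemma 4.2.** *If $\varepsilon$ is small enough, depending on $L$, the solution of (21) has the following properties.*

*(i) For $k\le N$, the numbers $A_j(k)$, $s(k)$ and $w(k)$ are nonnegative. Moreover, $s(k')\ge\frac34s(k)$ for $k\le k'\le N$.*

*(ii) $s(\lfloor N/2\rfloor)\ge cT\delta$ and $b_m(N)\ge c(T\delta)^2/(\varepsilon\alpha)$.*

*(iii) For a suitable $C$, put*

$$t(\sigma)=C\Big(\frac1\varepsilon\Big(\frac{\varepsilon^{1/2}}{T\sigma}\Big)^{2/(2L-1)}+\log\frac4\sigma\Big).$$

*If $0<s(k)<2$ and $k+t(s(k))\le N$, then $s(k')\ge2$ for some $k'\le k+t(s(k))$.*

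*(iv) Let $k_0\le N$ and $W\ge1$. If $s(k)\le2$ and $w(k)\le W$ for $k<k_0$, then $A_j(k)\le2^LW$ for all $j$ and all $k\le k_0$.*

*Proof.* Write $K=1-\varepsilon$. For $k\le N$ we have $K^k\ge3/4$ and $K^{2k}\ge1/2$. Define nonnegative sequences $P_j$ and $Q$ by

$$\sum_lP_j(l)\zeta^l=\frac{\zeta^{j-1}}{\prod_{i\le j}(1-K_i\zeta)},\qquad\sum_lQ(l)\zeta^l=\frac{\zeta^{L-1}}{\prod_{i\ne m}(1-K_i\zeta)}.$$

Then $Q(0)=0$ and $P_L(l)=\sum_{i\le l}K^{l-i}Q(i)$. With $s=w=0$ at negative times, (21) gives

$$A_L(k)=\delta P_L(k)+\sum_{i<k}P_L(k-1-i)s(i)w(i),\qquad b_j(k)=\sum_{i<k}P_j(k-1-i)s(i)^2.\tag{22}$$

Consequently,

$$A_L(k+1)-KA_L(k)=\delta Q(k+1)+\sum_{l\ge1}Q(l)s(k-l)w(k-l),$$

$$v(k):=b_L(k+1)-Kb_L(k)=\sum_{l\ge1}Q(l)s(k-l)^2.$$

(i) Let $k\le N$, and assume that $s(i),w(i)\ge0$ for $i<k$. Then $A_L(i+1)\ge KA_L(i)\ge0$ for $i\le k$. Hence $s(k)\ge0$, and for $i<k$ we have $s(i+1)\ge Ks(i)$ and $v(i+1)\ge K^2v(i)$. It follows that

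$$b_L(k)\le\sum_{i<k}v(i)\le2k\,v(k).$$

Since $k\varepsilon\le1/4$,

$$w(k)=v(k)-\varepsilon b_L(k)\ge\tfrac12v(k)\ge0.\tag{23}$$

Induction on $k$ proves (i), the sign of the $A_j$ being a consequence of (21).

(ii) For an integer $1\le\nu\le1/\varepsilon$,

$$\sum_{i<\nu}K_j^i\ge\frac{1-e^{-\nu\varepsilon}}{\varepsilon_j}\ge\frac{\nu\varepsilon}{2\varepsilon_j}.$$

Put $\Theta(\nu)=T(\nu\varepsilon/2)^{L-1}$. Multiplying these partial sums, we get

$$\sum_{l<L\nu}Q(l)\ge\Theta(\nu),\qquad\sum_{l<L\nu}P_m(l)\ge\frac{(\nu\varepsilon/2)^m}{\varepsilon\alpha},\qquad P_L(l)\ge\tfrac34\Theta(\nu)\quad(L\nu\le l\le N).\tag{24}$$

Take $k_1=\lfloor N/2\rfloor$ and $\nu=\lfloor k_1/L\rfloor\ge c/\varepsilon$. Then $s(k_1)\ge\delta P_L(k_1)\ge cT\delta$. By (i), $s\ge\frac34s(k_1)$ on $[k_1,N]$. The bound on $b_m(N)$ now follows from (22) and (24).

(iii) Suppose that $s(k)\ge\sigma>0$ and $k+3L\nu\le N$. By (i), (23) and (24),

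$$s(i)\ge\tfrac34\sigma,\qquad w(i)\ge\tfrac12\Theta(\nu)\big(\tfrac34\sigma\big)^2\qquad(k+L\nu\le i\le N).$$

Keeping only the terms $k+L\nu\le i<k+2L\nu$ in (22), we find

$$s(k+3L\nu)\ge A_L(k+3L\nu)\ge\tfrac18L\nu\,\Theta(\nu)^2\sigma^3.$$

The right-hand side is at least $2\sigma$ for

$$\nu=\Big\lceil\frac C\varepsilon\Big(\frac{\varepsilon^{1/2}}{T\sigma}\Big)^{2/(2L-1)}\Big\rceil .$$

Apply this with $\sigma=s(k),2s(k),4s(k),\dots$ until the value $2$ is reached. Apart from rounding, the required times form a convergent geometric series. There are at most $\log_2(4/s(k))$ of them, so their sum is at most $t(s(k))$. By assumption, all the doublings thus take place within $[0,N]$.

(iv) For $k\le k_0-L+1$ we have $A_j(k)\le A_L(k+L-j)\le s(k+L-j-1)\le2$. Also $A_j(0)\le1$. At most $L-1$ steps remain, and each of them at most doubles $\max\{2W,A_1,\dots,A_L\}$. $\square$

In particular, for every sufficiently large $C_0=C_0(L)$ and all sufficiently small $\varepsilon$,

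$$\delta\ge C_0\,\varepsilon^{1/2}/T^2\quad\Longrightarrow\quad s(k)\ge2\ \text{ for some }k<N.\tag{25}$$

Indeed, (ii) gives $\sigma=s(\lfloor N/2\rfloor)\ge cC_0\varepsilon^{1/2}/T\ge\varepsilon^L$. If $\sigma<2$, then $t(\sigma)\le N/4$ for large $C_0$ and small $\varepsilon$, and (iii) applies.

**4.3. Failure of the full step method.** We can now show that Theorem 3.1 is sharp for every choice of the gaps.

**Theorem 4.1.** *For each $L\ge2$ there are constants $n$, $M$ and $C$ with the following property. For all $\varepsilon_1,\dots,\varepsilon_L\in(0,1]$ there is a $C^\infty$ problem on $\mathbb R^n$ that has constant ranks everywhere and satisfies (A1)–(A3) with $\mathcal K_i=1-\varepsilon_i$. For some $x_0$ with $|x_0-\hat x|\le CR$, all but finitely many of its full step iterates satisfy $|x_k-\hat x|\ge1$.*

*Proof.* We use the problem given by (20) with $\rho=2^L$. If the $d_j$ are nonnegative initially, they remain so, and

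$$d_j(k+1)\ge\psi_j(d_j(k)),\qquad\psi_j=K_j\omega+\omega^2.$$

The function $\psi_j$ is nondecreasing on $[0,\infty)$, and $\psi_j(\tau)-\tau=\tau(\tau-\varepsilon_j)$ on $[0,2\rho]$. Therefore, once $d_j>\varepsilon_j$, we have $d_j\ge2\rho$ from some time on. By Lemma 4.1(iv), it is enough to make some $d_j$ exceed $\varepsilon_j$.

If $\varepsilon$ is bounded below by a constant depending on $L$, then so is $R$. In that case we start with $d_1=2$ and all other variables zero.

Now let $\varepsilon$ be small. Start with $a_1=\delta=C_0R\le1$ and all other variables, including $\xi$, zero. Then $|x_0-\hat x|\le CR$. Suppose that $d_j(k)\le\varepsilon_j$ for all $j$ and $k$. Then

$$d_1(k+1)\ge K_1d_1(k)+\big(a_L(k+1)-a_L(k)\big)^2,\qquad d_j(k+1)\ge K_jd_j(k)+d_{j-1}(k).$$

Comparison with the equations for $b_j$ gives $0\le b_j\le d_j\le1$ by induction on $k$. In particular, the steps in both $a_L$ and $b_L$ are at most $1$ in modulus.

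We claim that the iterates follow (21) up to time $N$. If all $|a_j(k)|\le\rho$ for $k<k_0\le N$, they follow it up to time $k_0$. Lemma 4.2(iv) with $W=1$ then gives $|a_j(k_0)|\le\rho$. The claim follows by induction on $k_0$.

Thus the solution of (21) has $s(k)\le1$ for $k<N$, and $b_m(N)\le\varepsilon$. If $R=\varepsilon^{1/2}/T^2$, this contradicts (25). If $R=\varepsilon\alpha^{1/2}/T$, then Lemma 4.2(ii) gives $b_m(N)\ge cC_0^2\varepsilon$, which is a contradiction for large $C_0$. $\square$

On the unit ball about $\hat x$, each derivative of these residuals is bounded independently of the gaps. Bounds on further derivatives would therefore not improve Theorem 3.1.

If $L=3$ and $f_1(\hat x)=0$, then $\mathcal K_1=0$ and we may take $\varepsilon_1=1$. The radius (3) is still sharp in this case, even for constraints of full row rank. To see this, add one unknown to the example with two levels and constrain it to be zero.

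The problem in Theorem 4.1 has other critical points at a distance of order $\varepsilon$. The next result shows that they are not the cause of the exponent $2L-3/2$.

**Theorem 4.2.** *Let all gaps equal $\varepsilon\le\varepsilon_0(L)$. The problem and starting point in Theorem 4.1 can then be chosen so that, in addition, the iterates are bounded and have no limit, and $\hat x$ is the only critical point in a closed connected set containing both the iterates and the unit ball about $\hat x$.*

*Proof.* Consider (21) with $\delta=C_0\varepsilon^{2L-3/2}$. By (25), there is a first index $k_2<N$ with $s(k_2)\ge2$.

Since $T=\varepsilon^{1-L}$, we have $t(\sigma)\le C\sigma^{-2/(2L-1)}$ for $0<\sigma<2$. If $k<k_2$ and $s(k)>0$, then $k_2-k\le t(s(k))$. This follows from Lemma 4.2(iii) when $k+t(s(k))\le N$, and from $k_2<N$ otherwise. Hence

$$s(k)^2\le C(k_2-k)^{1-2L},\qquad k<k_2.\tag{26}$$

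Since $P_j(l)\le(l+1)^{L-1}$, equation (22) gives

$$b_j(k)\le C\sum_{l\ge1}l^{-L}\le W,\qquad k\le k_2,$$

with $W=W(L)\ge1$. Take $\rho=2^LW$. By Lemma 4.2(iv), the variables $a_j,b_j$ of the actual iteration follow (21) up to time $k_2+1$.

By (26), at most $C$ of the numbers $s(k)^2$, $k\le k_2$, lie in $[1,4]$. Choose an interval $(\tau_1,\tau_2)\subset[1,4]$ of length at least $c$ that contains none of them. Let $\chi$ be smooth, odd and nondecreasing, with $\chi=0$ on $[0,\tau_1]$ and $\chi=4+144\rho^2$ on $[\tau_2,\infty)$. Its derivatives can be bounded independently of $\varepsilon$.

In (20), replace the third component by $-\chi(d_1)$ for $j=1$ and by $0$ for $j>1$. Lemma 4.1 applies with the same box, and the $\mathcal K_j$ are unchanged. Now

$$d_1(k+1)=-\chi(d_1(k))+\big(a_L(k+1)-a_L(k)\big)^2.$$

Thus $d_1(k+1)=s(k)^2$ up to and including the first time that this number exceeds $\tau_1$. This happens for some $k\le k_2$, and the number is then at least $\tau_2$. Since $|a_L|\le6\rho$ at all times, $d_1$ afterwards alternates between $(-\infty,-4]$ and $[4,\infty)$. By Lemma 4.1, the iterates are bounded, eventually stay outside the unit ball, and have no limit.

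Finally, solving $g(z)=z$ level by level gives only $z=0$. Hence $\hat x$ is the only critical point in the set $\{x:z(x)\in\mathcal C\}$. $\square$

## 5. DAMPED STEPS

A line search is the usual way to enlarge the region of convergence. The following bound applies to every rule that selects step lengths in $[0,1]$, whatever merit function or other information it uses.

**Theorem 5.1.** *For the problem constructed in the proof of Theorem 4.1, there is a point $x_0$ with $|x_0-\hat x|\le C(L)R_d$ such that (1) does not converge to $\hat x$ for any sequence $\theta_k\in[0,1]$.*

*Proof.* Start with $d_1=\delta=2^{L+1}R_d$ and all other variables zero. The $a_j$ and $b_j$ remain zero, and

$$d_j(k+1)=(1-\theta_k)d_j(k)+\theta_k\big(\psi_j(d_j(k))+\kappa(d_{j-1}(k),d_j(k))\big).$$

The $d_j$ remain nonnegative, and the inequality $d_j\ge\varepsilon_j$ persists once it holds.

Suppose that $x_k\to\hat x$. Then $d_j(k)\to0$, so $d_j(k)<\varepsilon_j$ for all $k$. Consequently,

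$$d_j(k+1)\ge(1-\theta_k\varepsilon_j)d_j(k)+\theta_kd_{j-1}(k).$$

Let $i$ attain the minimum in (4), and put $\bar\varepsilon=\min_{j\le i}\varepsilon_j$. Define

$$\pi_0=1,\qquad\pi_{k+1}=\frac{\pi_k}{1+\theta_k\bar\varepsilon},\qquad I_j=\sum_{k\ge0}\theta_k\pi_{k+1}d_j(k).$$

Since $\bar\varepsilon\theta_k\pi_{k+1}=\pi_k-\pi_{k+1}$, we have $I_j\le\varepsilon_j/\bar\varepsilon$. On the other hand,

$$\pi_{k+1}d_j(k+1)-\pi_kd_j(k)\ge\theta_k\pi_{k+1}\big(d_{j-1}(k)-(\varepsilon_j+\bar\varepsilon)d_j(k)\big).$$

Summing over $k$ gives $2\varepsilon_jI_j\ge I_{j-1}+d_j(0)$ for $j\le i$, where $I_0=0$. Hence $I_i\ge2^{-i}\delta/\Pi_i$. The two bounds on $I_i$ imply $\delta\le2^i\varepsilon_i/T_i\le2^LR_d$, a contradiction. $\square$

The bound is attained with a constant step length.

**Theorem 5.2.** *There is a constant $c=c(L,M)>0$ with the following property. If (A1)–(A3) hold and $|x_0-\hat x|\le cR_d$, then (1) with $\theta_k=\Pi_L$ converges to $\hat x$. If $L\le3$ and all gaps are equal, the same holds with $\theta_k=1/2$.*

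*Proof.* We use the notation of Section 3.2, with constants depending on $L$ and $M$. For a constant step length $\theta$, equation (6) holds with $(1-\theta)I+\theta G_i$ in place of $G_i$ and $\theta r_i$ in place of $r_i$. Under (7), estimate (15) remains valid, and also $|F(k)|\le C\theta^2|y(k-1)|^2$ for $k\ge1$. Moreover,

$$|y_i(k)|_i\le(1-\theta\varepsilon_i/2)|y_i(k-1)|_i+C\theta|y_{[i-1]}(k-1)|+C|F(k)|.$$

It follows that

$$\theta\varepsilon_i\|y_i\|_1\le C\big(\theta\|y_{[i-1]}\|_1+\|F\|_1\big),$$

$$\|y_i\|_\infty\le C\|F\|_1+C\min\{\theta\|y_{[i-1]}\|_1,\ \|y_{[i-1]}\|_\infty/\varepsilon_i\}.$$

Since $T_i=\min\{1/\Pi_{i-1},T_{i-1}/\varepsilon_i\}$ for $i\ge2$, induction on $i$ gives

$$\theta\|y_{[i]}\|_1\le C\|F\|_1/\Pi_i,\qquad\|y_{[i]}\|_\infty\le CT_i\|F\|_1.\tag{27}$$

Let $\delta\le cR_d$. We show by induction on $N$ that $\|F\|_1\le2\delta$ and that (7) holds for $k\le N$. This is clear for $N=0$. Assume it for $N$. It is enough to prove

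$$\Sigma:=\sum_{k=1}^{N+1}|F(k)|\le\delta,$$

because (27) and (4) then give (7) for $k=N+1$.

If $\theta=\Pi_L$, then (27) gives

$$\Sigma\le C\theta^2\|y\|_\infty\|y\|_1\le CT\delta^2\le Cc\,\delta.$$

Now let $\theta=1/2$, with equal gaps and $L\le3$. By (27), $\|y_{[i]}\|_2\le C\varepsilon^{1/2-i}\delta$. The spectrum of $(I+G_L)/2$ lies in $[0,1)$. Using (12) and Parseval's identity at level $L$, we get

$$\|Dy\|_2\le C\big(\|F\|_2+\|y_{[L-1]}\|_2+\varepsilon\|y_L\|_2\big)\le C\varepsilon^{3/2-L}\delta.$$

By (15) and $\delta\le c\varepsilon^L$, it follows that $\Sigma\le C\varepsilon^{3-2L}\delta^2\le Cc\,\delta$.

In both cases a small $c$ completes the induction. Then $y\in\ell^1$ by (27), and so $y(k)\to0$. $\square$

## 6. CONCLUSIONS AND FUTURE WORK

Under (A1)–(A3), with $M$ fixed and large enough in terms of $L$, the worst-case convergence radius of the truncated Gauss-Newton method has the order (3). For the three levels of [7], a bound $\mathcal K\le1-\varepsilon$ guarantees convergence from a distance of order $\varepsilon^{9/2}$ and from no larger order. Halving every step improves this to $\varepsilon^3$, which is the best order for step lengths in $[0,1]$.

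These are worst-case statements, and we have not tried to make the constants or the dimension of the examples small. Theorem 5.1 concerns convergence to $\hat x$, and does not exclude convergence to another critical point. It also does not cover steps longer than one, or separate step lengths for the different levels as in [11]. It would be interesting to know how closely such methods can approach the uniqueness radius $\varepsilon$ without losing speed. Further questions are the corresponding radii for the Tikhonov methods in [7] and for Jacobians that are only nearly rank-deficient.
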